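# N − 1 Adaptive Controlled Experiments Determine an Acyclic Causal Graph with Conditioning Sets of Size N^(1/2+o(1))

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhardt, Glymour and Scheines showed that N − 1 experiments, each randomizing one variable, determine an acyclic causal graph on N > 2 variables. They asked what happens when independence tests may condition on only a bounded number of variables. We determine, up to a factor O(√(log N)), how small that bound can be made without adding a single experiment. We assume no hidden common causes, faithfulness in every experiment, and a deterministic learner who sees only the exact results of independence tests within experiments. If no variable may be held constant, the bound must be at least N − 3. If experiments may also hold variables constant, the least bound is (1 + o(1))(3N²)^(1/3) when the experiments are chosen in advance. It lies between √N − 3 and O(√(N log N)) when they are chosen adaptively.

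## Three Kinds of Procedure and Their Limitations

Suppose an investigator wants to learn which of N variables directly cause which others, in a system with no feedback and no hidden common causes. She can randomize one variable at a time, and she tests each resulting distribution for conditional independence. Eberhardt, Glymour and Scheines (2006), hereafter EGS, proved that for N > 2 she needs exactly N − 1 experiments in the worst case.

Their procedure may condition on N − 2 variables at once. With binary variables, such a test divides the sample into 2^(N−2) parts. EGS close their discussion by asking about the effect of limiting these conditioning sets. Call the largest number of variables a procedure may condition on its *order*. We ask how low the order can be if the number of experiments is to remain N − 1. There are three kinds of procedure to consider:

1. Each experiment randomizes at most one variable and leaves the rest alone.
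2. Each experiment may also *control* other variables, that is, hold them at constant values. All experiments are chosen in advance.
3. As in (2), but each experiment is chosen in light of the earlier results.

EGS observe that with unlimited conditioning, neither control nor adaptivity lowers the worst case number of experiments. We show that each lowers the order by a power of N, provided that every experimental distribution, including the controlled ones, is faithful to its graph.

| Kind of procedure | Least order at which N − 1 experiments suffice |
|---|---|
| No control, adaptive or not | N − 3 or N − 2 |
| Control, chosen in advance | (1 + o(1))(3N²)^(1/3) |
| Control, chosen adaptively | between √N − 3 and O(√(N log N)) |

The bounds concern deterministic procedures that use only independence tests within experiments and that must succeed on every acyclic graph, however dense.

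Much later work reduces the number of experiments by randomizing several variables at once (Eberhardt et al., 2005; Hyttinen et al., 2013; Shanmugam et al., 2015), or studies the value of adaptivity once the observational equivalence class is known (Choo and Shiragur, 2023). Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) describe what tests of low order reveal without experiments. Franquesa Monés et al. (2026) and Hou et al. (2026) bound the number of tests, but their conditioning sets can be large on dense graphs.

Holding a variable constant in place of conditioning on it is an old idea, and it is the third of the methods EGS list. The closest recent use we know is by Mazaheri et al. (2026). They dispense with conditioning and weaken faithfulness, at the price of O(N²) interventions. We know of no earlier procedure of order o(N) that determines every acyclic graph from independence tests in N − 1 experiments with one randomized variable each.

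## The Idea

Take four variables W, X, Y, Z, each a direct cause of all that follow it, except that W → Z is in doubt. Randomizing X leaves the path W → Y → Z, and randomizing Y leaves W → X → Z. Without conditioning, no single randomization shows whether the doubtful edge exists. If X and Y are both held constant, one unconditional test decides.

Control deletes variables from the graph. An experiment that leaves only q + 2 variables active can therefore be analyzed completely at order q. Call such an experiment *small*. It decides about q²/2 adjacencies, so roughly N²/q² small experiments are needed. This explains why the order cannot fall much below √N.

Control also has a cost. Randomizing X says nothing about the edge between X and a variable that is being held constant. An *open* experiment, which controls nothing, has the opposite virtue. Its unconditional tests give the direction of every edge X might have, although they do not say which of those edges exist. With only N − 1 experiments, the worst case allows each variable to be randomized just once. We must choose which kind of experiment each variable gets.

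The difficulty lies in the edges between two variables that both get small experiments. In a design chosen in advance, one of the two must be active when the other is randomized. That permits only O(q) small experiments, which cover O(q³) pairs. This is the source of the exponent 2/3.

An adaptive procedure can infer most of these directions. Within a clique, directions follow by transitivity, and the problem becomes one of sorting. We give a sorting method that uses small experiments for at least half of the clique, while leaving each other variable with only O(N/q) undecided edges into it.

A general graph need not contain a convenient clique. But the obstacles are induced paths on three vertices, and we can exploit those. Either their middle vertices form convenient cliques, or they lead to open experiments that are certain to split the problem into independent parts. Finding this structure itself takes small experiments, so we proceed in stages. The small experiments of one stage find enough structure for a stage twice as large. Eventually a stage has enough small experiments to decide every adjacency.

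## Discussion

The exponents 1, 2/3 and 1/2 are exact, as is the leading constant for designs chosen in advance. For adaptive procedures a factor O(√(log N)) separates our bounds, and we do not know whether it can be removed.

Faithfulness under control is a substantive assumption. It excludes an influence that happens to vanish at the values at which other variables are held. It holds for almost all parameter values in linear Gaussian and multinomial models, since each experiment yields a model of the same kind on a smaller graph (Spirtes et al., 2000; Meek, 1995b).

Our small experiments hold nearly all variables constant. We count each as one experiment, as EGS do for their control method, although in a laboratory it may be expensive. We do not analyze sample sizes or the number of tests.

## Appendix: Proofs

We use standard facts about d-separation. In particular, the d-separation relations of a directed acyclic graph (DAG) determine its adjacencies and its unshielded colliders (Verma and Pearl, 1990).

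### Assumptions

**Structure:** The true graph G is a DAG on a set V of N ≥ 3 variables, with no hidden common causes.

**Interventions:** Any variable can be randomized, and any set of variables can be held at preassigned constants.

**Faithfulness:** In each experiment, the distribution of the active variables is Markov and faithful to the manipulated graph defined below.

**Perfect tests:** Independence tests make no errors.

### Definitions

An **experiment** chooses an **active set** A ⊆ V, holds the variables outside A constant, and randomizes at most one x ∈ A. Its **manipulated graph** is the induced graph G[A] with the edges into x removed.

A **procedure of order q** is a deterministic rule for performing experiments and then naming a graph. From an experiment it learns, for all distinct a, b ∈ A and all S ⊆ A ∖ {a, b} with |S| ≤ q, whether a and b are independent given S. It learns nothing else. It is **reliable** if it names G for every DAG G. It is **fixed** if its experiments do not depend on the answers. An **adaptive** procedure is free of this restriction.

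An experiment that randomizes a variable is **open** if A = V, and **small** if |A| ≤ q + 2. To *open* x is to perform the open experiment on x.

A pair {a, b} is **settled** if the answers so far exclude at least one of a → b and b → a. If all adjacencies are known and all pairs are settled, G is known. This follows the distinction between adjacency and directional tests in Eberhardt et al. (2005). Three elementary facts will be used.

**Fact A.** Opening x reveals its descendants, which are the variables unconditionally dependent on x. This settles every pair containing x, and every pair consisting of a descendant and a non-descendant of x.

**Fact B.** A small experiment reveals all d-separations of its manipulated graph. It therefore reveals the children of x in A and settles {x, y} for each y ∈ A ∖ {x}. It also reveals the adjacencies and unshielded colliders of G[A ∖ {x}].

**Fact C.** Let u, a, b be distinct. Suppose we know that a is a child of u and b is not, and we know the adjacencies and unshielded colliders of G[{u, a, b}]. Then {a, b} is settled.

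For Fact C we may suppose a and b are adjacent. If u and b are adjacent, then b → u → a, so b → a. Otherwise b → a holds exactly when u – a – b is an unshielded collider. These are the first two orientation rules of Meek (1995a).

### Claims

**Proposition 1:** *Consider a reliable procedure of order q, adaptive or not.*

*(a) If it never controls a variable, then q ≥ N − 3, however many experiments it performs.*

*(b) If it always performs at most N − 1 experiments, then q ≥ √N − 3.*

*(c) It performs at least N − 1 experiments on some graph.*

**Proof:** Run the procedure on a complete DAG G. For each edge e, some experiment in this run must distinguish G from G − e, since otherwise the procedure would behave identically on the two graphs.

Take e to join the first and last variables of G. By Lemma 1 below, an experiment that distinguishes the graphs has both ends of e active and has |A| ≤ q + 3. Without control A = V, which gives (a).

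Lemma 1 also shows that one experiment serves at most (q + 3)(q + 2)/2 + 1 edges. There are N(N − 1)/2 edges. Under the hypothesis of (b), therefore,

N ≤ (q + 3)(q + 2) + 2 ≤ (q + 3)².

For (c) we use the adversary of EGS. The graph is complete. Each variable, when first randomized, is placed after all variables not yet randomized and before those already randomized. By the first paragraph of the proof of Lemma 1, the answers do not depend on the order among the variables not yet randomized. After N − 2 experiments at least two such variables remain, and their order is undetermined. Q.E.D.

**Lemma 1:** *Let G be a complete DAG with causal order <, and let G′ result from deleting i → j. If an experiment distinguishes G from G′ at order q, then i, j ∈ A and at least one of the following holds:*

- *j is among the first q + 3 members of A;*
- *i is randomized and j is the next member of A after i.*

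**Proof:** Let H and H′ be the two manipulated graphs, and let x be the randomized variable, if any. The only nonadjacent pairs in H are {v, x} with v < x. Such a pair is d-connected given S exactly when S contains some s > x. Indeed, if it does, v → s ← x is active. Conversely, an active path must leave x along an outgoing edge and cannot be directed all the way to v. Its first collider comes after x and is in S or has a descendant in S.

If i or j is inactive, or j = x, then H = H′. So suppose that i, j ∈ A, that j is not randomized, and that both listed alternatives fail. Fix S with |S| ≤ q. Every d-connection in H′ holds in H. We prove the converse, which needs checking only for pairs nonadjacent in H′.

Since j has at least q + 3 predecessors in A, it has one, w, outside S ∪ {i, x}. Then w → j is in H′. If i is not randomized, i and w are adjacent in H′. If i = x, there is some m ∈ A with x < m < j.

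*The pair {i, j}.* If i is not randomized, the path i – w → j is active. Suppose i = x. If w > x, then x → w → j is active. If m ∉ S, then x → m → j is active. In the remaining case x → m ← w → j is active.

*A pair {v, x} with v < x that is d-connected in H.* Choose s ∈ S with s > x. The path v → s ← x is present in H′ unless s = j and i ∈ {v, x}. If s = j and i = v, then v – w → j ← x is active. If s = j and i = x, then v → m ← x is active, because m → j and j ∈ S. Q.E.D.

**Proposition 2:** *The least order of a reliable fixed procedure with at most N − 1 experiments is (1 + o(1))(3N²)^(1/3).*

**Proof:** *Necessity.* Let h = q + 3. The graph whose only edge is a → b and the graph whose only edge is b → a give the same answers unless one of a, b is randomized while the other is active. Every pair therefore needs such an experiment. It follows that N − 1 distinct variables are randomized, each exactly once. Write A_x for the active set when x is randomized.

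Let P be the set of randomized x with |A_x| ≤ h, and let p = |P|. Apply Lemma 1 to a complete DAG with a first and b last. It shows that every pair {a, b} lies in A_x for some x ∈ P.

Let d_x be the number of members of P ∖ {x} in A_x. By the first paragraph, every T ⊆ P satisfies

Σ_{x∈T} d_x ≥ |T|(|T| − 1)/2.  (1)

Taking T = P gives p ≤ 2h.

List the numbers |A_x ∖ P|, for x ∈ P, as b_1 ≥ … ≥ b_p, and put c_t = max(h − t + 1, 0). Since |A_x ∖ P| ≤ h − d_x, inequality (1) gives b_1 + … + b_t ≤ c_1 + … + c_t for every t ≤ p. The numbers b_t + c_t are nonnegative and nonincreasing. Summation by parts therefore gives Σ (c_t − b_t)(c_t + b_t) ≥ 0. Counting the pairs outside P, we obtain

(N − p)(N − p − 1) ≤ Σ b_t² ≤ Σ c_t² ≤ (h + 1)³/3.

If h ≥ 2N^(2/3), the lower bound already holds. Otherwise p = o(N), and the last display gives it.

*Sufficiency.* We use the following consequence of a theorem of Wilson (1976). If F is a fixed graph with e ≥ 1 edges, then for every sufficiently large v ≡ 1 (mod 2e), the edges of the complete graph on v vertices can be partitioned into copies of F.

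Fix s ≥ 2. Let F be the disjoint union of cliques of sizes 2, …, s, so that e = (s³ − s)/6. Choose v ≡ 1 (mod 2e) with v ~ (2eN)^(1/3). Divide V into v parts of size at most a = ⌈N/v⌉. Partition the edges of the complete graph on these parts into g = v(v − 1)/(2e) copies of F. Both a and g are asymptotic to N^(2/3)/(2e)^(1/3).

Replace each clique in each copy by the union of its parts. For each j = 2, …, s this gives g subsets of V of size at most ja. Every pair of variables lies in at least one of these subsets. List them as B_1, …, B_p in order of decreasing j. A subset made of j parts then has index at most (s − j + 1)g.

Choose distinct variables x_0, …, x_p with x_t ∉ B_t for t ≥ 1. This is possible because p + |B_t| = o(N). For t = 1, …, p, randomize x_t with active set B_t ∪ {x_0, …, x_t}. Open every variable outside {x_0, …, x_p}. That makes N − 1 experiments.

The first p active sets have size at most

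(s + 1) max(a, g) + 1 = (1 + o(1)) · (s + 1)/(s³ − s)^(1/3) · (3N²)^(1/3).

At this order they are small. By Fact B they reveal all adjacencies and settle all pairs within {x_0, …, x_p}. Fact A settles the other pairs. Finally, (s + 1)/(s³ − s)^(1/3) tends to 1 as s grows. Q.E.D.

**Proposition 3:** *For all sufficiently large N there is a reliable adaptive procedure of order O(√(N log N)) that performs N − 1 experiments.*

We need some further terms. For a positive integer k ≤ N, let r = ⌈N/k⌉ and L = ⌈log₂ N⌉. The order will be q = 9k.

An **inspection** of a set B with |B| ≤ 4k returns the adjacencies and unshielded colliders of G[B]. Four small experiments on distinct variables, each with B active, carry out an inspection. This follows from Fact B, since any triple omits one of the four variables. By dividing W and V into groups of at most k, we can find all neighbors of all members of a set W with ⌈|W|/k⌉r inspections.

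A **reserve** in a set U is a subset P ⊆ U, together with a partition of P into known cliques K_j and pairwise disjoint sets Z_j ⊆ U ∖ P, such that:

- every member of Z_j is known to be adjacent to every member of K_j;
- every pair {x, z} with x ∈ K_j and z ∈ U ∖ (K_j ∪ Z_j) is settled.

These conditions are preserved if variables are deleted from U, or moved from K_j to Z_j. An empty K_j is dropped.

**Proof of Proposition 3:** Let c ≥ 1 be the absolute constant of Lemma 3 below, and put k = 8⌈√(cNL)⌉. For large N we have r ≤ 2N/k, and so

Lr ≤ k/(32c),  k = o(N),  r² = o(N).  (2)

Choose a variable x_0, which will never be randomized, and a set P_0 of k other variables. Let U_0 consist of the remaining variables.

*The stages.* Stage i begins with disjoint sets P_i and U_i of variables not yet randomized, where |P_i| = p_i = 2^i k. For i ≥ 1, P_i is a reserve in P_i ∪ U_i.

In stage 0 we perform a small experiment on each member of P_0. In a later stage we apply the sorting routine of Lemma 2 to each pair (K_j, Z_j) of the reserve in turn. Either way, every member of P_i is randomized, at least p_i/2 small experiments are performed, and the sorting opens at most p_i variables. After stage i ≥ 1, all pairs within P_i are settled. Each member of U_i is then unsettled with fewer than r members of P_i, since it belongs to at most one Z_j.

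Whenever a small experiment on x is performed in stage i, we also make the following variables active:

- all of P_0 ∪ {x_0};
- the members of P_1 ∪ … ∪ P_{i−1} with which x is still unsettled;
- the set currently being inspected, if any.

The stage can thus carry out p_i/8 successive inspections. If p_i/8 ≥ r², we use them to find all adjacencies of G, and this is the last stage.

*Preparing the next stage.* Otherwise we use the inspections to run Lemma 3 with U = U_i and p = 3p_i. By (2), it asks for at most 3cLr·p_i/k ≤ p_i/8 inspections. Each time it asks for one, we advance the stage by four small experiments. When it has finished, we complete the stage.

Lemma 3 randomizes no member of P_i, and only members of P_i receive small experiments. If both routines ask to open the same member of U_i, we do so once and give both the result.

Lemma 3 returns a set U′ and a reserve of size 3p_i in it. Delete from U′ the at most p_i variables opened by the sorting. Keep exactly 2p_i of the remaining members of the reserve as P_{i+1}, moving the others into their sets Z_j. Let U_{i+1} be the rest of U′.

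*Sizes.* We have |U_i ∖ U_{i+1}| ≤ 30p_i + p_i + 2p_i = 33p_i. Before the last stage p_i < 8r², so by (2) all the sets U_i have size N − o(N). The requirement |U_i| ≥ 33p_i of Lemma 3 is therefore met whenever we apply it. Since p_i doubles, the last stage is reached with i ≤ L.

A variable x ∈ P_i belongs to each of U_0, …, U_{i−1}. It is therefore unsettled with at most Lr ≤ k members of P_1 ∪ … ∪ P_{i−1}. Counting the variables required by Lemma 2, an experiment we have called small has at most

(2k + r) + (k + 1) + k + 4k ≤ 9k + 1

active variables. So it is indeed small at order 9k.

*Conclusion.* After the last stage, open every variable other than x_0 that has not been randomized. Each variable except x_0 has now been randomized exactly once, and all adjacencies are known.

A pair containing an opened variable is settled by Fact A. Any other pair meeting P_0 ∪ {x_0} is settled by Fact B, since that set is active in every small experiment. Pairs within one P_i, for i ≥ 1, are settled by the end of stage i. Each remaining pair has its members in two different stages, and is settled no later than the small experiment on the later member. Hence G is determined. Q.E.D.

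**Lemma 2:** *Let K be a known nonempty clique. Let Z be disjoint from K, with each member known to be adjacent to all of K. There is an adaptive sequence of experiments on distinct members of K ∪ Z with the following properties.*

*(a) Every member of K is randomized, at least half of them in small experiments. All other experiments are open, and there are at most |K| of those.*

*(b) Each small experiment requires at most 2k + r specified variables to be active. Others may be added, provided it remains small.*

*(c) At the end all pairs within K are settled, and each member of Z is unsettled with fewer than r members of K.*

**Proof:** Let Y be the set of members of K that have had small experiments. Let R be the set of members of K ∪ Z that this routine has not yet randomized. We keep all pairs within Y settled, so Y has a known linear causal order. We also keep Y ∪ R partitioned into *cells*, with all pairs in different cells settled. Initially there is one cell.

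When x joins Y, we will *compare* it with selected members z of R by making them active. Since x and z are adjacent, this tells us whether x is a parent or a child of z.

For z ∈ R, let D(z) consist of the members of Y in the cell of z that lie strictly after every parent with which z has been compared, and strictly before every child with which z has been compared. By acyclicity and the property of cells, z is settled with every member of Y ∖ D(z). If z is in the cell Γ, then D(z) is an interval of Y ∩ Γ. A member of Y that is outside D(z) never enters it later.

While K ∩ R is nonempty, we apply Rule 1 if possible, and Rule 2 otherwise.

*Rule 1.* Suppose that for some z ∈ R, in a cell Γ, the set D(z) is nonempty and contains neither the first nor the last member of Y ∩ Γ. Open z, and split Γ ∖ {z} into the descendants and the non-descendants of z.

Fact A justifies the split. The first member of Y ∩ Γ precedes a member of D(z), and hence precedes every compared child of z. Since it is not in D(z), it must equal or precede a compared parent. So it is an ancestor of z. Symmetrically, the last member of Y ∩ Γ is a descendant of z.

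Both new cells therefore meet Y. Once Y is nonempty every cell meets Y, so Rule 1 is applied at most |Y| − 1 times. Every member of K that does not end in Y is opened by Rule 1. This proves (a).

*Rule 2.* Choose any x ∈ K ∩ R, and let Γ be its cell. For each other z ∈ R ∩ Γ, the set D(z) is an initial or a final segment of Y ∩ Γ. Put z in a first list if D(z) is an initial segment, possibly empty, and in a second list otherwise. Sort each list by decreasing |D(z)|. Perform a small experiment on x with D(x) active, comparing x with the first k members of each list, or with the whole list if it is shorter. Move x from R to Y.

Because D(x) is active, all pairs within Y remain settled. We claim that at all times, for every J ⊆ Y,

|{z ∈ R : J ⊆ D(z)}| ≤ max(0, N − k|J|).  (3)

This holds initially. For a given J the left side never increases. So we need only check a set J = J₀ ∪ {x} just after Rule 2 adds x to Y.

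Let T be the set of z ∈ (R ∩ Γ) ∖ {x} that had J₀ ⊆ D(z) before the step. Along each list the sets D(z) decrease under inclusion, so T occupies an initial part of each list. At least min(k, |T|) members of T are therefore compared with x, and for these z we have x ∉ D(z). After the step, J ⊆ D(z) can hold only for the other members of T. Their number is at most

max(0, |T| − k) ≤ max(0, N − k|J₀| − k).

This proves (3).

Taking J = D(z) in (3) gives |D(z)| < N/k ≤ r for every z ∈ R. This proves (b). It also proves (c), since pairs containing an opened variable are settled. Q.E.D.

**Lemma 3:** *There is an absolute constant c with the following property. Let p ≥ k be an integer, and let U ⊆ V have at least 11p members. By opening fewer than p members of U and making at most cLr·p/k inspections, we can find a set U′ ⊆ U and a reserve of size p in U′. The set U′ omits the opened variables and satisfies |U ∖ U′| ≤ 10p.*

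**Proof:** Let O be the set of variables this routine has opened, initially empty. We always learn a variable's neighbors before opening it, so by Fact A we know the children of every member of O.

Partition U, including O, into *classes*: two variables are in the same class if they have the same parents in O. A class is *live* if it has a member outside O. Every opening will increase the number of live classes, and we stop as soon as there are at least p of them. Hence |O| < p throughout.

A *path* will mean an induced path a – u – b on three vertices, ignoring directions, that lies within one class. We call u its center. We first find P ⊆ U′ ⊆ U ∖ O, with |P| = p and |U ∖ U′| ≤ 10p, such that

(∗) no path contained in U′ has two or more vertices in P.

If there are ever p live classes, take U′ = U ∖ O, and form P from one member of U′ in each of p classes. Then (∗) holds. Until that happens, repeat the following round.

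*Step 1.* Choose W ⊆ U of size 11p so as to minimize

Φ = Σ_{w∈W} log₂(size of the class of w).

Learn all neighbors of the members of W. We can then recognize every path with at least two vertices in W. Choose a maximal family of disjoint such paths avoiding O.

If there are fewer than 3p, obtain U′ by deleting them and O from U. Fewer than 10p variables are deleted, so we can choose P ⊆ W ∩ U′ of size p. Maximality gives (∗), and we stop. Otherwise keep 3p of the paths. Learn all neighbors of their vertices, and inspect the paths to see which are colliders.

*Step 2.* A *quadruple* consists of one of these 3p paths and a fourth variable v ∉ O in the same class that is not adjacent to the center. Choose a maximal family of disjoint quadruples.

If there are fewer than p, obtain U′ by deleting them and O from U. Fewer than 5p variables are deleted. Each quadruple meets at most two of the 3p paths, so at least p paths lie wholly in U′. Let P consist of p of their centers. By maximality, each member of P is adjacent to every other member of its class in U′, and so is not an endpoint of any path in U′. This gives (∗), and we stop.

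*Step 3.* Otherwise keep p quadruples and treat them in turn. Skip a quadruple if it no longer lies in one class. If it still does, write it as a – u – b together with v.

- If a → u ← b, open a. Then u is a child of the opened variable and b is not.
- Otherwise open u. Then at least one of a, b is a child of the opened variable and v is not.

In either case two members of the class that are outside O are separated. Every other live class retains a live part. So the number of live classes increases, as promised.

*The number of rounds.* At the end of a completed round, each of the p quadruples meets at least two classes. Each therefore has a member whose class is now at most half its former size.

Suppose a former class contained t of the quadruples. It then contained at least t members of W. By exchanging members of W within that former class, we can include the t variables just described. Doing this in every former class produces a set of size 11p whose new sum of logarithms is at most Φ − p.

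The minimum Φ thus falls by at least p in each completed round. Since 0 ≤ Φ ≤ 11pL, at most 11L rounds are completed. A round learns the neighbors of at most 20p variables and examines 3p paths, which can be inspected k at a time. It therefore takes O(rp/k) inspections.

*From (∗) to a reserve.* Divide P and U′ into groups of size at most k. Let S be the union of a group from each. Choose fewer than 2k members of O so that, for any two members of S in different classes, some chosen variable is a parent of exactly one of them. This can be done greedily, since each choice strictly refines a partition of S.

Inspect S together with the chosen variables, and do this for every S. These ⌈p/k⌉r or fewer inspections reveal all adjacencies between P and U′. By Fact C, they also settle every pair {x, z} with x ∈ P and z ∈ U′ in different classes.

By (∗), the members of P in any one class form disjoint cliques with no edges between them. Take these cliques, over all classes, as the K_j. Let Z_j consist of the members of U′ ∖ P that lie in the class of K_j and have a neighbor in K_j.

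A member z of Z_j is adjacent to all of K_j, since otherwise there would be a path z – x – x′ with x, x′ ∈ K_j. It belongs to no other Z_l, since otherwise there would be a path x – z – x′ with x ∈ K_j and x′ ∈ K_l.

Finally, let x ∈ K_j and z ∈ U′ ∖ (K_j ∪ Z_j). Either they lie in different classes or they are known to be nonadjacent. In both cases the pair is settled. So P is a reserve in U′, found with O(Lr·p/k) inspections. Q.E.D.

### Other Types of Experiments

The advantage of control survives any increase in the number of experiments, by Proposition 1(a). The advantage of adaptivity in the exponent depends on a tight budget. Opening N − 1 variables settles every pair. If V is then divided into g ≥ 2 nearly equal groups, one further experiment for each union of two groups, with the rest controlled and nothing randomized, gives all adjacencies at order 2⌈N/g⌉. For constant ε > 0, a fixed procedure with (1 + ε)N experiments therefore reaches order O(√(N/ε)).

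The restriction to one randomized variable is also essential. If all variables but y are randomized independently, unconditional tests reveal the parents of y, so N such experiments suffice at order zero. Our lower bounds likewise do not cover learners that compare distributions across experiments or use parametric assumptions.

## References

D. Choo and K. Shiragur (2023). Adaptivity Complexity for Causal Graph Discovery. arXiv:2306.05781.

F. Eberhardt, C. Glymour and R. Scheines (2005). On the Number of Experiments Sufficient and in the Worst Case Necessary to Identify All Causal Relations Among N Variables. *Proceedings of UAI*. arXiv:1207.1389.

F. Eberhardt, C. Glymour and R. Scheines (2006). N-1 Experiments Suffice to Determine the Causal Relations Among N Variables. In *Innovations in Machine Learning*, Springer. Earlier version: Technical Report CMU-PHIL-161, 2004.

M. Franquesa Monés, J. Zhang and C. Uhler (2026). On the Number of Conditional Independence Tests in Constraint-based Causal Discovery. arXiv:2603.21844.

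X. Hou, K. Park and H. Li (2026). Statistical Inference for Causal Discovery under Selection and Latent Variables via Single-Target Interventions. arXiv:2609.28856.

A. Hyttinen, F. Eberhardt and P. O. Hoyer (2013). Experiment Selection for Causal Discovery. *Journal of Machine Learning Research*, 14:3041–3071.

M. Kocaoglu (2023). Characterization and Learning of Causal Graphs with Small Conditioning Sets. arXiv:2301.09028.

B. Mazaheri, J. Zhang and C. Uhler (2026). Relaxing Faithfulness with Intervention-Only Causal Discovery. arXiv:2607.11816.

C. Meek (1995a). Causal Inference and Causal Explanation with Background Knowledge. *Proceedings of UAI*.

C. Meek (1995b). Strong Completeness and Faithfulness in Bayesian Networks. *Proceedings of UAI*.

K. Shanmugam, M. Kocaoglu, A. G. Dimakis and S. Vishwanath (2015). Learning Causal Graphs with Small Interventions. arXiv:1511.00041.

P. Spirtes, C. Glymour and R. Scheines (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

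T. Verma and J. Pearl (1990). Equivalence and Synthesis of Causal Models. *Proceedings of UAI*.

M. Wienöbst and M. Liśkiewicz (2020). Recovering Causal Structures from Low-Order Conditional Independencies. *Proceedings of AAAI*.

R. M. Wilson (1976). Decompositions of Complete Graphs into Subgraphs Isomorphic to a Given Graph. *Congressus Numerantium*, 15:647–659.
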